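# Floor-Free Subspace Aggregation for Personalized Federated LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

PERSIA aggregates personalized LoRA adapters by a truncated SVD of whitened right factors. Its convergence theorem assumes bounded iterates and full participation, and it leaves a constant error floor. We remove the floor by changing the local training, while keeping the whitening, the SVD and the message size. Suppose the client losses are $L$-smooth and bounded below, with initial gap $\Delta$ and gradient variance $\sigma^2$. With $T$ rounds, $\tau$ gradients per round and participation probability $p$, the expected squared tangent gradient of the returned model is
$$O\Big(\frac{L\Delta}{pT}+\sigma\sqrt{\frac{L\Delta}{p\tau T}}\Big).$$
No assumption is made on the iterates, their singular values or the heterogeneity. We prove a matching lower bound for all randomized algorithms that keep the loss within a constant multiple of the initial gap. For unmodified PERSIA we prove a smaller floor, whose constant is sharp without noise. We also show that a change is necessary: with the original local training, every nearly reconstruction-optimal aggregation rule can stay away from stationarity forever.

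## 1 Introduction

Low-Rank Adaptation (LoRA) fine-tunes a large model by learning a product $BA$ of two thin matrices (Hu et al., 2022). In personalized federated learning (FL), clients can learn $A$ together while each keeps its own $B_i$ (Guo et al., 2025). PERSIA (Anonymous, 2026) replaces the average of the right factors by a truncated SVD of the whitened factors $(B_i^\top B_i)^{1/2}A_i$. The resulting subspace reconstructs the clients' updates as well as any shared subspace of rank $r$.

**Challenges.** Theorem 4.4 of Anonymous (2026) bounds the average squared factor gradient by
$$2\rho_B^2G_\nabla\sqrt{G_\nabla^2+\sigma^2}+O(T^{-1/2}),\tag{1}$$
where $\rho_B$ bounds the left factors and $G_\nabla$ bounds the gradients. Further training does not reduce the first term, and there is a real bias behind it. Let $F_i(A,B)$ be the loss of client $i$. At rank one and for short local phases, the SVD turns the shared direction according to $\sum_i\|B_i\|_F^2\,\nabla_AF_i$. The objective calls for $\sum_i\nabla_AF_i$. This raises the following question:

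*Can reconstruction-optimal subspace aggregation reach a stationary point of the personalized objective, and at what optimal cost?*

We answer both parts, using three ideas.

**(i)** A client should train its right factor while its left factor is orthonormal. The extra weight then disappears.

**(ii)** Each whitened upload then encodes a quadratic upper bound on the client's loss. The SVD minimizes the sum of these bounds exactly, even when some are stale.

**(iii)** The slack in these bounds controls the gradient in the shared directions. No perturbation theory for the SVD is needed, and hence no spectral gap.

**Contributions.**

- We prove a floor-free rate without bounded iterates and under partial participation (Theorem 4.4).
- We prove a matching lower bound for every rank and every $N\ge2$ (Theorem 4.5).
- For the original algorithm, assumptions and measure, we lower the floor in (1) and find its sharp noise-free constant (Theorem 4.6).
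- We show that no nearly reconstruction-optimal server can correct the bias (Theorem 4.7), whereas refactorizing the same model on the client does (Theorem 4.8).

## 2 Related Work

**LoRA in federated learning.** The closest work is Anonymous (2026), to whom the aggregation rule and its reconstruction optimality are due. FedPA-LoRA (Jeon et al., 2026) is analyzed under bounded gradients and a regularity condition on the factors. CFLoRA (Ma et al., 2026) has a floor-free $O(T^{-1/2})$ rate for one global adapter. FedSAIL (Du et al., 2026) uses a related whitening to build a regularizer.

**Personalized FL.** Alternating between private and shared variables goes back at least to Collins et al. (2021). The nonconvex guarantees of Pillutla et al. (2022) and Chen et al. (2023) require Lipschitz gradients in those variables, which generally fails for LoRA factors. To our knowledge, no earlier floor-free rate for this protocol holds for general smooth losses without such a condition or a bound on the factors. The bias we identify is an objective inconsistency in the sense of Wang et al. (2020), with a different cause.

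**Low-rank optimization.** Alternating steps with one factor orthonormal appear in Lubich & Oseledets (2014). Related devices appear in Schneider & Uschmajew (2015) and Zhang & Pilanci (2024). A gradient step followed by truncation is singular value projection (Jain et al., 2010). Andriianov et al. (2026) advocate the tangent gradient as the stationarity measure for LoRA. On one machine and without bounded factors, Wang et al. (2026) obtain $O(\epsilon^{-4})$ deterministic and $O(\epsilon^{-8})$ stochastic complexity. They measure the factor gradient, so their rates are not directly comparable to ours.

**Surrogates and lower bounds.** Our potential function and the slack argument adapt incremental majorization-minimization (Mairal, 2015; Latafat et al., 2022). Dieuleveut et al. (2025) study federated aggregation of surrogates. Our contribution here is the link between such surrogates and one-sided LoRA uploads. Our lower bound uses the chain and random rotation of Carmon et al. (2020), split between two clients as in Arjevani & Shamir (2015). Rodio & Neglia (2024) also slow a chain by partial participation. We add an embedding of the chain into the shared-subspace constraint. The noise term is a direct reduction to Arjevani et al. (2023).

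## 3 Methodology

We describe PERSIA and two variants in one protocol, and then state the property of the aggregation that drives the analysis. Appendix A gives the schedule.

### 3.1 Subspace aggregation with orthonormal frames

**Notation.** We absorb the frozen weight into the losses $f_i:\mathbb R^{d\times k}\to\mathbb R$ and take $r\le\min\{d,k\}$. A *stack* $X\in\mathbb R^{Nd\times k}$ has blocks $X_1,\dots,X_N$. Stacks carry the inner product $\langle X,X'\rangle=\frac1N\sum_i\langle X_i,X_i'\rangle_F$ and its norm $\|\cdot\|$. The objective is $F(X)=\frac1N\sum_if_i(X_i)$, and its gradient $G$ has blocks $G_i=\nabla f_i(X_i)$. We write $F_i(A,B)=f_i(BA)$.

A *model* is a pair $(X,P)$, where $P=VV^\top$ with $V^\top V=I_r$, and $X=XP$. Thus $X_i=B_iA$ with $A=V^\top$ and $B_i=X_iV$.

**Stationarity.** Let $\Pi$ be the orthogonal projector onto the column space of $X$. Define
$$\mathcal S=\|GP\|^2+\|\Pi G(I-P)\|^2,\qquad \mathcal N=\|(I-\Pi)G(I-P)\|^2=\|G\|^2-\mathcal S .$$
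The *squared tangent gradient* $\mathcal S$ is the squared norm of the projection of $G$ onto the first-order variations $(\dot B_iA+B_i\dot A)_i$. It vanishes exactly at the critical points of $\frac1N\sum_iF_i(A,B_i)$, and it does not depend on the factorization. It has a private part $\|GP\|^2$ and a shared part $\|\Pi G\|^2$:
$$\max\{\|GP\|^2,\|\Pi G\|^2\}\le\mathcal S\le\|GP\|^2+\|\Pi G\|^2.\tag{2}$$

Anonymous (2026) uses $\mathcal G_i=\|\nabla_AF_i\|_F^2+\|\nabla_BF_i\|_F^2$, which can be positive even at the best model (Appendix C.6). If $A=V^\top$ and $\|B_i\|_2\le\rho_B$, then
$$\tfrac1N\textstyle\sum_i\mathcal G_i\le\|GP\|^2+\rho_B^2\|G\|^2\le(1+\rho_B^2)\mathcal S+\rho_B^2\mathcal N .$$

**Server-side.** Client $i$ stores its last trained update as $Y_i=O_iZ_i$. The private *frame* $O_i\in\mathbb R^{d\times r}$ has orthonormal columns, and $Z_i\in\mathbb R^{r\times k}$ is the upload. The server stacks the latest upload of every client and broadcasts the top $r$ right singular vectors $V$. The new model is $X=YP$. Initially $Y=X^0$.

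**Client-side.** Let $g_i$ be a stochastic gradient of $f_i$. Write $B=O\Lambda$ for a polar decomposition, with $O^\top O=I_r$ and $\Lambda=(B^\top B)^{1/2}$. One exists for every $B$. We consider three local phases.

- **PERSIA** starts from $(B,A)=(X_iV,V^\top)$. It takes $\tau$ SGD steps of size $\eta$ on both factors, then sets $O_i=O$ and $Z_i=\Lambda A$.
- **PERSIA-G** (change of gauge) does the same, but starts from $(B,A)=(O_i,Z_iP)$. This is another factorization of the same $X_i$.
- **PERSIA-A** (alternating) starts from $B=X_iV$ and takes $\tau_0=\tau/2$ steps
$$B\leftarrow B-\frac1{L\tau_0}\,g_i(BV^\top)V .$$
It then averages $\tau_0$ fresh gradients at $BV^\top$ into $\hat g$ and sets
$$O_i=O,\qquad Z_i=\Lambda V^\top-\frac1{2L}\,O^\top\hat g .$$

**Communication.** All three upload one $r\times k$ matrix and keep the left factor private. They use gradients only through products with $r$-column or $r$-row matrices.

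### 3.2 Aggregation as exact surrogate minimization

Fix $\gamma>0$. A *record* of client $i$ is a decomposition $Y_i=W_i-\gamma H_i$ in which the columns of $W_i$ and $H_i$ lie in the range of $O_i$. Its error and its surrogate are
$$e_i=H_i-O_iO_i^\top\nabla f_i(W_i),$$
$$u_i(M)=f_i(W_i)+\langle H_i,M-W_i\rangle_F+\frac{\|M-W_i\|_F^2}{2\gamma}+\gamma\|e_i\|_F^2 .$$
Let $u(X)=\frac1N\sum_iu_i(X_i)$. Records are used only in the analysis.

**Proposition 3.1 (The SVD certifies the shared subspace).** *Let each $f_i$ be $L$-smooth and let $\gamma\le1/(2L)$. For arbitrary records, the aggregated stack $X=YP$ minimizes $u$ over all stacks of rank at most $r$, and*
$$u(X)\ \ge\ F(X)+\frac\gamma3\|\Pi G\|^2 .$$

The records may come from different rounds, and $X$ may be rank deficient. The proof is in Appendix B.

## 4 Convergence analysis

We use the assumptions of Anonymous (2026). The main theorem needs only the first two.

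**Assumption 4.1 (Smoothness).** *Each $\nabla f_i$ is $L$-Lipschitz in the Frobenius norm.*

**Assumption 4.2 (Noise).** *Given the past, each stochastic gradient is unbiased and has variance at most $\sigma^2$.*

**Assumption 4.3 (Bounded factors).** *Almost surely, every factor pair of the run, including those formed after an aggregation, lies in $\mathcal X=\{\|A\|_2\le\rho_A,\ \|B\|_2\le\rho_B\}$.*

Each client takes part in each round with probability $p\in(0,1]$, independently of everything else. A superscript $t$ refers to the model right after the $t$-th aggregation. Define
$$f_i^\star=\inf_{\operatorname{rank}M\le r}f_i(M),\qquad F_\star=\frac1N\sum_if_i^\star,$$
and let $\Delta\in(0,\infty)$ satisfy $F(X^0)-F_\star\le\Delta$. Put
$$\mathcal E=\min\Big\{L\Delta,\ \frac{L\Delta}{pT}+\sigma\sqrt{\frac{L\Delta}{p\tau T}}\Big\}.$$

**Theorem 4.4 (Floor-free convergence of PERSIA-A).** *Let Assumptions 4.1 and 4.2 hold.*

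*(i) Aggregation in every round. For every even $\tau$ and every $T\ge1$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathcal S^t\ \le\ \frac{20L\Delta}{pT}+\frac{30\sigma^2}{\tau}.$$

*(ii) Rate. For all $\tau,T\ge1$, the schedule in Appendix A uses at most $T$ rounds and at most $\tau$ gradients per participation. Its output satisfies*
$$\mathbb E\,\mathcal S\le335\,\mathcal E\qquad\text{and}\qquad\mathbb EF-F_\star\le3\Delta .$$

The lower bound covers a much larger class of algorithms. In each round, each participant may query its own oracle at $\tau$ adaptively chosen matrices of any rank. All information is shared between rounds. The algorithm may be randomized and may output any model.

**Theorem 4.5 (Optimality).** *There is a universal $c>0$ with the following property. For all $N\ge2$, $r,\tau,T\ge1$, $L,\Delta>0$, $\sigma\ge0$ and $p\in(0,1]$, there are dimensions $d,k$ such that every algorithm that guarantees $\mathbb EF-F_\star\le3\Delta$ has $\mathbb E\,\mathcal S\ge c\,\mathcal E$ on some instance with these parameters.*

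An instance includes its initial model. The condition on the loss rules out stationary points far worse than that model.

The remaining results concern simultaneous SGD on both factors, with $p=1$. Let $\rho^2=\rho_A^2+\rho_B^2$ and, as in Anonymous (2026),
$$G_\nabla=\max_i\|\nabla f_i(0)\|_F+L\rho_A\rho_B\sqrt r,\qquad\Gamma^2=G_\nabla^2+\sigma^2,$$
$$L_F=G_\nabla+L(\rho_A+\rho_B)^2,\qquad D=F(X^0)-\tfrac1N\textstyle\sum_i\min_{\mathcal X}F_i .$$
Let $\bar{\mathcal G}$ be the average of $\mathbb E\,\mathcal G_i$ over clients, rounds and local steps. This is the quantity bounded by (1). Let $\zeta^2=\frac1T\sum_{t=1}^T\mathbb E\,\mathcal N^t$, so that $\zeta\le G_\nabla$.

**Theorem 4.6 (The floor of unmodified PERSIA).**

*(i) Upper bound. Under Assumptions 4.1 to 4.3, if $\kappa=\eta(L_F+2L\rho_B^2\tau)<1$, then*
$$(1-\kappa)\,\bar{\mathcal G}\ \le\ \rho_B^2\,\zeta\,\min\Big\{\zeta+\frac{2\sigma}{\sqrt\tau},\ G_\nabla+\frac{\sigma}{\sqrt\tau}\Big\}+\frac{2D}{\eta\tau T}+3L_F\eta\rho^2\sigma^2 .$$

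*(ii) Sharpness. For every $\delta>0$ there is a noise-free instance satisfying these assumptions on which $\bar{\mathcal G}\ge(1-\delta)\rho_B^2G_\nabla^2$, for all $T$ and all sufficiently small $\eta\tau$.*

**Theorem 4.7 (The original local phase is biased).** *Let clients run the local phase of PERSIA with exact gradients. In each part there are two strongly convex quadratic losses for which the claim holds whenever $\eta\tau$ is sufficiently small.*

*(i) No nearly optimal server helps. Fix $C\ge1$. Suppose the server returns any model whose distance to $Y$ is at most $C$ times the minimum. From a suitable initial model, Assumption 4.3 holds with $\rho_A=\rho_B=2$, and $\|\Pi^tG^t\|\ge1/(400C)$ for every $t$. Here $L=1$.*

*(ii) A common minimizer can be unstable. There is a model that minimizes both losses simultaneously and is an unstable fixed point of PERSIA.*

**Theorem 4.8 (Refactorizing removes the bias).** *Under Assumptions 4.1 to 4.3, PERSIA-G with $\gamma=\eta\tau\le1/(2L_F)$ satisfies*
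$$\frac1T\sum_{t=0}^{T-1}\mathbb E\Big[\|\Pi^tG^t\|^2+\frac1N\sum_i\|\nabla_BF_i\|_F^2\Big]\le\frac{3D}{\gamma T}+\frac{3G_\nabla^2}{T}+50\rho_B^2\rho^2\Big(\frac\sigma{\sqrt\tau}+L_F\Gamma\gamma\Big)^2,$$
*where $\nabla_BF_i$ is evaluated at the starting factors of round $t$.*

**Discussion.** The table compares the guarantees. The first two rows use the step size of Anonymous (2026), and the third uses $\gamma\asymp T^{-1/3}$.

| Result | Algorithm | Needs Assumption 4.3 | Measure | Bound |
|---|---|---|---|---|
| Anonymous (2026) | PERSIA | yes | $\bar{\mathcal G}$ | $2\rho_B^2G_\nabla\Gamma+O(T^{-1/2})$ |
| Theorem 4.6 | PERSIA | yes | $\bar{\mathcal G}$ | $\rho_B^2\zeta(\zeta+2\sigma/\sqrt\tau)+O(T^{-1/2})$ |
| Theorem 4.8 | PERSIA-G | yes | shared part and $\nabla_BF_i$ | $O(T^{-2/3}+\sigma^2/\tau)$ |
| Theorems 4.4, 4.5 | PERSIA-A | no | $\mathcal S$ | $\Theta(\mathcal E)$ in the worst case |

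The floor in Theorem 4.6 is at most $\sqrt2\rho_B^2G_\nabla\Gamma$, so it improves (1) for all parameters. Its noise term decays with $\tau$, and the whole floor vanishes with $\zeta$. We do not know whether its noise term is sharp. The original step size gives $\eta\tau=O(T^{-1/2})$, so the negative results apply to it for all large $T$.

The rate in Theorem 4.4 does not depend on $N$, $r$, $d$, $k$, heterogeneity or conditioning. Part (ii) removes the term $\sigma^2/\tau$ by aggregating less often, which also saves communication. Theorem 4.5 shows that neither larger messages nor more clients improve the worst-case rate.

## 5 Conclusion

The bias of PERSIA comes from the factorization in which clients train. With orthonormal frames, its aggregation rule becomes an exact surrogate minimization and attains the optimal stationarity rate. Our guarantees concern first-order stationarity with an exact SVD, and the schedule uses the problem constants. We have not run experiments.

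## Organization of the Appendix

- **Appendix A** specifies the schedule.
- **Appendix B** proves Proposition 3.1.
- **Appendix C** proves Theorems 4.4 to 4.8.

## A Algorithms

**Algorithm 1: PERSIA-A with a budget of $T$ rounds and $\tau$ gradients per participation.**

1. Set
$$\mu=\sigma\sqrt{\frac{pT}{\tau L\Delta}},\qquad m=2\max\{1,\lceil\mu\rceil\},\qquad T'=\Big\lfloor\frac{T}{\lceil m/p\rceil}\Big\rfloor .$$
2. If $T'=0$ or $\mathcal E=L\Delta$, return the initial model.
3. Form $T'$ blocks of $\lceil m/p\rceil$ consecutive rounds. In each block:
   - A client uses its first $m$ participations to run one local phase of PERSIA-A of length $m\tau$, and then uploads $Z_i$.
   - A client with fewer than $m$ participations keeps its old $(O_i,Z_i)$.
   - The server aggregates once, at the end of the block.
4. Return the model held at the start of a uniformly random block.

## B Proofs of Propositions

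**Lemma B.1 (Truncation).** *The stack $X=YP$ is a nearest stack of rank at most $r$ to $Y$. Moreover, $(Y-X)P=0$ and $\Pi(Y-X)=0$.*

*Proof.* Since $\sum_iZ_i^\top Z_i=Y^\top Y$, the matrix $P$ is a top-$r$ eigenprojector of $Y^\top Y$. The first claim follows from the Eckart–Young theorem, as in Proposition 3.1 of Anonymous (2026). Next, $Y-X=Y(I-P)$, and $X^\top(Y-X)=PY^\top Y(I-P)=0$ because $P$ commutes with $Y^\top Y$. □

*Proof of Proposition 3.1.*

**Step 1: minimization.** Completing the square gives $u(X')=\text{const}+\|X'-Y\|^2/(2\gamma)$. Lemma B.1 proves the first claim.

**Step 2: majorization.** Let $\mathcal L_i$ be the space of matrices with columns in the range of $O_i$. For $M\in\mathcal L_i$, smoothness gives
$$f_i(M)\le f_i(W_i)+\langle H_i-e_i,M-W_i\rangle_F+\tfrac L2\|M-W_i\|_F^2 .$$
Since $L\le1/(2\gamma)$,
$$(u_i-f_i)(M)\ge\frac1{4\gamma}\|M-W_i+2\gamma e_i\|_F^2\ge0 .$$

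**Step 3: the slack bounds the gradient.** On $\mathcal L_i$, the function $u_i-f_i$ is nonnegative and $\frac3{2\gamma}$-smooth. Its gradient at $X_i\in\mathcal L_i$ is
$$v_i=\gamma^{-1}(X_i-Y_i)-O_iO_i^\top G_i .$$
Evaluating it at $X_i-\frac{2\gamma}3v_i$ gives $(u_i-f_i)(X_i)\ge\frac\gamma3\|v_i\|_F^2$.

Let $\mathcal O=\operatorname{diag}(O_iO_i^\top)$. The columns of $X$ lie in the range of $\mathcal O$, so $\Pi\mathcal O=\Pi$. By Lemma B.1, the stack $v$ satisfies $\Pi v=-\Pi G$. Hence $\|v\|\ge\|\Pi G\|$, and averaging over clients completes the proof. □

## C Proof of Theorems

### C.1 Setting and notation

Let $\mathbb E_t$ denote expectation given the history before round $t$, and let $\|\xi\|_{L^2}=(\mathbb E_t\|\xi\|_F^2)^{1/2}$. Ties in matrix decompositions are broken by a fixed measurable rule. The iterates of PERSIA-A are square integrable by induction, since gradients grow at most linearly and projections do not increase norms. The other algorithms are studied under Assumption 4.3 or without noise.

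The initial record is $W_i=X_i^0$, $H_i=0$. Let $u^t$ be the average surrogate after $t$ rounds and let $U^t=u^t(X^t)$. Then
$$U^0=F(X^0)+\frac\gamma N\sum_i\|O_i^\top G_i^0\|_F^2,\qquad U^t\ge F(X^t).\tag{3}$$

### C.2 The master inequality

Let $(O_i^+,W_i^+,H_i^+)$ be the frame and record that client $i$ would produce by participating in round $t$. Write $e_i^+$ for the error of this record, and define the gain
$$\Delta_i^t=f_i(X_i^t)-f_i(W_i^+)-\gamma\|e_i^+\|_F^2 .$$

**Lemma C.1 (Master inequality).** *If $\gamma\le1/(2L)$ and $W_i^+=W_i^+P^t$ for all $i$, then*
$$\mathbb E_tU^{t+1}\le U^t-p\Big(\frac\gamma3\|\Pi^tG^t\|^2+\frac1N\sum_i\mathbb E_t\Delta_i^t\Big).$$

*Proof.* Let $\mathcal I$ be the set of participants. Define $X'_i=W_i^+$ for $i\in\mathcal I$, and $X_i'=X_i^t$ otherwise. Then $X'=X'P^t$ has rank at most $r$, so Proposition 3.1 gives $U^{t+1}\le u^{t+1}(X')$.

Absent clients keep their surrogates. For participants, $u_i^{t+1}(W_i^+)=f_i(X_i^t)-\Delta_i^t$. Therefore
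$$U^{t+1}\le U^t-\frac1N\sum_{i\in\mathcal I}\big[(u_i^t-f_i)(X_i^t)+\Delta_i^t\big].$$
The set $\mathcal I$ is independent of the bracketed terms. Take expectations and apply the inequality in Proposition 3.1. □

### C.3 Proof of Theorem 4.4

Take $\gamma=1/(2L)$, $W_i^+=B^{\tau_0}V^\top$ and $H_i^+=O_i^+O_i^{+\top}\hat g$, where $B^0,\dots,B^{\tau_0}$ are the private iterates. This is a valid record, with $W_i^+=W_i^+P^t$ and $\mathbb E_t\|e_i^+\|_F^2\le\sigma^2/\tau_0$.

**Step 1: private descent.** The function $\phi(B)=f_i(BV^\top)$ is $L$-smooth, and its gradient estimates have variance at most $\sigma^2$. Put $Q=\frac1{\tau_0}\sum_{s<\tau_0}\|\nabla\phi(B^s)\|_{L^2}^2$. Summing the SGD descent inequality with step $1/(L\tau_0)$ gives
$$\mathbb E_tf_i(W_i^+)\le f_i(X_i^t)-\frac Q{2L}+\frac{\sigma^2}{2L\tau_0}.$$
The noise terms are orthogonal in $L^2$, so $L\|B^s-B^0\|_{L^2}\le\sqrt Q+\sigma/\sqrt{\tau_0}$ for every $s$. Choose $s<\tau_0$ with $\|\nabla\phi(B^s)\|_{L^2}^2\le Q$. Smoothness then gives
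$$\|G_i^tP^t\|_F^2=\|\nabla\phi(B^0)\|_F^2\le\big(2\sqrt Q+\sigma/\sqrt{\tau_0}\big)^2\le5Q+5\sigma^2/\tau_0 .$$
Combining these bounds with the bound on $e_i^+$ and $\tau_0=\tau/2$,
$$\mathbb E_t\Delta_i^t\ge\frac{\|G_i^tP^t\|_F^2}{10L}-\frac{3\sigma^2}{L\tau}.$$
Lemma C.1 and (2) now yield
$$\mathbb E_tU^{t+1}\le U^t-\frac{p}{10L}\,\mathcal S^t+\frac{3p\sigma^2}{L\tau}.\tag{4}$$

**Step 2: initialization.** The matrices $X_i^0-\frac1LO_iO_i^\top G_i^0$ and $X_i^0-\frac1LG_i^0P^0$ have rank at most $r$. By smoothness, both $\|O_i^\top G_i^0\|_F^2$ and $\|G_i^0P^0\|_F^2$ are therefore at most $2L(f_i(X_i^0)-f_i^\star)$. Using (2), (3) and $\Pi=\Pi\mathcal O$,
$$U^0-F_\star\le2\Delta,\qquad\mathcal S^0\le4L\Delta .$$

**Part (i).** Sum (4) over $t<T$ and use $U^T\ge F_\star$.

**Part (ii).** If $\mathcal E=L\Delta$, Step 2 proves the claim. Otherwise, note that $2\mu\le m\le2+2\mu$ and $\lceil m/p\rceil\le2m/p$.

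Suppose $T'\ge1$. Then $pT/(4m)\le T'\le pT/m$. A binomial median is at least the integer part of the mean (Kaas & Buhrman, 1980). Hence each client completes each block independently with a common probability $p'\ge1/2$. Part (i), with parameters $(p',m\tau,T')$, gives
$$\mathbb E\,\mathcal S\le\frac{160\,mL\Delta}{pT}+\frac{30\sigma^2}{m\tau}\le\frac{320L\Delta}{pT}+335\,\sigma\sqrt{\frac{L\Delta}{p\tau T}}.$$
By (3) and (4), the expected loss gap at the start of any block is at most
$$2\Delta+\frac{3T'\sigma^2}{Lm\tau}\le2\Delta+\frac{3\Delta\mu^2}{m^2}\le3\Delta .$$

If $T'=0$, then $pT<2m$. Thus $\mathcal S^0\le4L\Delta\le160mL\Delta/(pT)$, and the same bounds hold. □

### C.4 Proof of Theorem 4.5

We prove lower bounds of order $L\Delta/\max\{1,pT\}$ and $\min\{L\Delta,\sigma\sqrt{L\Delta/(p\tau T)}\}$. The larger of these two quantities is at least $\mathcal E/2$. The first bound uses exact gradients.

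**Step 1: the chain.** Let $K=\lceil4pT\rceil$. Let $\Psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Let $\Phi=2+\arctan$. For $z\in\mathbb R^K$, with $z_0=1$, define the links
$$\ell_j(z)=\Psi(-z_{j-1})\Phi(-z_j)-\Psi(z_{j-1})\Phi(z_j),\qquad1\le j\le K.$$
They have three properties:

- $|\ell_j|\le4$, and every partial derivative of $\ell_j$ is nonpositive.
- If $|z_{j-1}|<\frac12$, then $\ell_j$ and its gradient vanish.
- If $|z_{j-1}|\ge1$ and $|z_j|\le2$, then $\partial_j\ell_j\le-\frac15$.

Client 1 owns the odd links and client 2 the even links. Let $h_i$ be the sum of the links of client $i$. These involve disjoint coordinates, so $h_i$ has a universally bounded Hessian.

**Step 2: the instance.** We will choose $R$ large, and then $n$ large. Let $d=r$ and $k=r+n$. Write $M=[E\mid J]$ with $E\in\mathbb R^{r\times r}$, and let $y^\top$ be the first row of $J$. Draw a uniformly random orthonormal family $q_1,\dots,q_K\in\mathbb R^n$ and put $z_j=q_j^\top y$.

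Let $\mathcal C$ be the convex set of matrices with $E=RI$, $\|y\|_2\le R$, and all other rows of $J$ zero. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Define
$$f_i(M)=\tfrac12\operatorname{dist}(M,\mathcal C)^2+\chi(\|y\|_2/R)\,h_i(z)\quad(i=1,2),\qquad f_i(M)=\tfrac12\|E\|_F^2\quad(i>2).$$
Start from $X_1^0=X_2^0=[RI\mid0]$ and $X_i^0=0$ for $i>2$.

The distance term is $1$-smooth. The cutoff adds $O(\sqrt K/R+K/R^2)$ to the Hessian bound. So for large $R$, all losses are $L_0$-smooth with a universal $L_0$. The initial gap is at most $\Delta_0=8K/N$, and $F_\star\le F(X^0)\le0$.

**Step 3: slow progress.** Let $\lambda_0=0$. Set $\lambda_{t+1}=\lambda_t+1$ if the owner of link $\lambda_t+1$ participates in round $t$, and $\lambda_{t+1}=\lambda_t$ otherwise. Ownership is extended beyond $K$ by parity. Since $\mathbb E\lambda_T=pT$, we have $\lambda_T<K$ with probability at least $3/4$.

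Fix such a participation pattern and the algorithm's random seed. Consider a truncated run in which the oracles of round $t$ omit all links of index greater than $\lambda_t+1$. By induction, the following hold in this run.

- The information available before round $t$ depends only on $q_1,\dots,q_{\lambda_t}$.
- In round $t$, the queries of the owner of link $\lambda_t+1$ depend only on $q_1,\dots,q_{\lambda_t+1}$. Its omitted links have index at least $\lambda_t+3$.
- The queries of the other chain client depend only on $q_1,\dots,q_{\lambda_t}$. Its omitted links have index at least $\lambda_t+2$.

So whenever link $j$ is omitted, the query depends only on vectors preceding $q_{j-1}$. Likewise, the output depends only on vectors preceding $q_K$.

If $y$ depends only on vectors preceding $q_l$ and $\|y\|_2\le3R$, the conditional second moment of $q_l^\top y$ is at most $9R^2/(n-K)$. Apply Chebyshev's inequality and a union bound over the at most $(2\tau T+1)K$ relevant pairs. For large $n$, all these inner products are smaller than $\frac12$ in absolute value with probability at least $3/4$.

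Queries with $\|y\|_2>3R$ do not see the chain. On this event the true and truncated runs therefore agree. Moreover, the output of client 2 has $|z_K|<\frac12$ whenever its $\|y\|_2\le3R$.

By Markov's inequality, $F-F_\star\le12\Delta_0$ at the output with probability at least $3/4$. The three events hold together with probability at least $1/4$. Assume that they do.

**Step 4: the shared subspace forces agreement.** Below, $O(\cdot)$ hides constants independent of $R$ and $n$. We have $\sum_if_i(X_i)\le96K$, so the quadratic terms sum to at most $100K$. For $i=1,2$ this gives $E_i=RI+O(1)$ and $\|y_i\|_2\le R+O(1)$, and the other rows of $J_i$ are $O(1)$. For $i>2$ it gives $E_i=O(1)$. In particular, the cutoff equals $1$ near $y_1$ and $y_2$.

The output is a model and $E_2$ is invertible. Hence $X_1=\Theta X_2$ with $\Theta=E_1E_2^{-1}=I+O(1/R)$, and so
$$y_1=\Theta_{11}\,y_2+O(1/R).$$
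Let $z^{(i)}$ be the chain coordinates of $y_i$. Let $j\ge1$ be the first index with $|z_j^{(2)}|<\frac32$, which exists by Step 3. For large $R$, both clients have $|z^{(i)}_{j-1}|\ge1$ and $|z_j^{(i)}|\le2$.

Let $\Xi$ be the first column of the stack $X$ times the row $[0\mid q_j^\top]$. Then $\Pi\Xi=\Xi$ and $\sum_i\|\Xi_i\|_F^2=2R^2+O(R)$. Clients $i>2$ have zero derivative along $\Xi$. For $i=1,2$, the distance term contributes
$$(E_i)_{11}\,(1-R/\|y_i\|_2)_+\,z_j^{(i)}+O(1)=O(1).$$
Step 1 therefore gives
$$\sum_i\langle G_i,\Xi_i\rangle_F=\sum_{i=1,2}(E_i)_{11}\,\partial_jh_i(z^{(i)})+O(1)\le-\frac R5+O(1).$$
By Cauchy–Schwarz, $\mathcal S\ge\|\Pi G\|^2\ge1/(100N)$ for large $R$.

Thus $\mathbb E\,\mathcal S\ge\Delta_0/(3200K)$ for some choice of the $q_j$. Rescaling arguments and values preserves $\mathcal S/(L\Delta)$ and produces any prescribed $L$ and $\Delta$. Since $K\le5\max\{1,pT\}$, the first bound follows.

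**Step 5: noise.** We may assume $\sigma>0$ and $pT\ge1$, since otherwise the first bound suffices. We use Theorem 3 of Arjevani et al. (2023):

> There are universal $c_1,c_2>0$ with the following property. For $\epsilon\le c_1\sqrt{L\Delta}$, there is a distribution over $L$-smooth functions with $f(0)-\inf f\le\Delta$, equipped with an unbiased oracle of variance at most $\sigma^2$. Any randomized algorithm whose $s$-th iterate has $\mathbb E\|\nabla f\|_2\le\epsilon$ must have $s\ge c_2L\Delta\sigma^2\epsilon^{-4}$.

Take $k=r$ and $d$ large. Then $P=I$ and $\mathcal S=\|G\|^2$. Give the clients independent draws from this distribution, applied to the first column of $X_i$, and start at zero.

With probability at least $1/2$, client $i$ participates at most $2pT$ times. Condition on such a pattern. The other clients can be simulated without access to $f_i$. So the output of client $i$ is an iterate, of index at most $2p\tau T+1\le3p\tau T$, of a randomized algorithm for $f_i$.

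Take $\epsilon^2=c_3\min\{L\Delta,\sigma\sqrt{L\Delta/(p\tau T)}\}$ with a small universal $c_3$. The cited theorem and Jensen's inequality give $\mathbb E\|G_i\|_F^2\ge\epsilon^2/2$. Averaging over $i$ proves the second bound. □

### C.5 Consequences of bounded factors

The following facts are Lemma G.1 of Anonymous (2026). We include the short argument.

**Lemma C.2.** *On $\mathcal X$, we have $\|\nabla f_i(BA)\|_F\le G_\nabla$, and $F_i$ is $L_F$-smooth. The estimate $(B^\top g_i,g_iA^\top)$ has variance at most $\rho^2\sigma^2$ and second moment at most $\rho^2\Gamma^2$.*

*Proof.* The first claim follows from $\|BA\|_F\le\sqrt r\rho_A\rho_B$. The linear map $g\mapsto(B^\top g,gA^\top)$ has norm at most $\rho$, which gives the moment bounds.

Now take $x,x'\in\mathcal X$. Changing the factors with $g=\nabla f_i$ fixed changes the image of this map by at most $G_\nabla\|x-x'\|_F$. The gradient $g$ itself changes by at most $L\rho\|x-x'\|_F$. The Lipschitz constant is thus at most $G_\nabla+L\rho^2\le L_F$. □

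### C.6 Proof of Theorem 4.6

**Part (i).** Let $\alpha^2\le\bar{\mathcal G}$ be the part of $\bar{\mathcal G}$ that comes from $\nabla_AF_i$, and let $\nu=\rho_B\sigma/\sqrt\tau$. Write $R^t=Y^t-X^t$ and $\varrho^2=\frac1T\sum_{t=1}^T\mathbb E\|R^t\|^2$.

All clients start a phase from the same $A$, so the stack with blocks $B_i^\tau A$ has rank at most $r$. Lemma B.1 gives
$$\|R^t\|^2\le\frac{\rho_B^2}N\sum_i\|A_i^\tau-A\|_F^2 .$$
The difference $A_i^\tau-A$ is $-\eta$ times the sum of $\tau$ gradients and $\tau$ martingale differences. Each martingale difference has variance at most $\rho_B^2\sigma^2$. Minkowski's inequality yields
$$\varrho\le\rho_B\,\eta\tau\,(\alpha+\nu).$$

By Lemma B.1, $R^t=(I-\Pi^t)R^t(I-P^t)$. Smoothness at the aggregated point $X^t$ therefore gives
$$F(X^t)-F(Y^t)\le-\langle G^t,R^t\rangle+\tfrac L2\|R^t\|^2\le\sqrt{\mathcal N^t}\,\|R^t\|+\tfrac L2\|R^t\|^2 .$$
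By Lemma C.2 and convexity of $\mathcal X$, each local step decreases $F_i$ in expectation by at least $\eta(1-L_F\eta/2)\mathcal G_i-L_F\eta^2\rho^2\sigma^2/2$. Telescoping and Cauchy–Schwarz give
$$\Big(1-\frac{L_F\eta}2\Big)\bar{\mathcal G}\le\frac D{\eta\tau T}+\frac{L_F\eta\rho^2\sigma^2}2+\frac{\zeta\varrho+L\varrho^2/2}{\eta\tau}.$$
Also,
$$\frac{L\varrho^2}{2\eta\tau}\le L\rho_B^2\eta\tau(\alpha^2+\nu^2)\le L\rho_B^2\eta\tau\,\bar{\mathcal G}+L_F\eta\rho^2\sigma^2 .$$
Hence
$$\Big(1-\frac\kappa2\Big)\bar{\mathcal G}\le\rho_B\zeta(\alpha+\nu)+\frac D{\eta\tau T}+\frac32L_F\eta\rho^2\sigma^2 .$$
Using $\rho_B\zeta\alpha\le\frac12\rho_B^2\zeta^2+\frac12\bar{\mathcal G}$ and doubling gives the first entry of the minimum. Using $\alpha\le\rho_BG_\nabla$ gives the second.

**Part (ii).** Take $d=r=1$, $k=2$ and $f_i(x)=\frac12\|x-c_i\|_2^2$. Put $\gamma=\eta\tau$. On compact sets, a local phase equals one gradient step of size $\gamma$ up to $O(\gamma^2)$, uniformly in $\tau$.

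Let $a$ be the common unit right factor, $a^\perp$ its rotation by $\pi/2$, and $b_i$ the left factor. The trained update is
$$Y_i=\big[b_i-\gamma(1+b_i^2)(b_i-c_i\cdot a)\big]a+\gamma b_i^2(c_i\cdot a^\perp)\,a^\perp+O(\gamma^2).\tag{5}$$
Changing the signs of both factors has no effect on the products, so we choose signs freely.

Let $c_{1,2}=(1,\pm\beta)$, and start from $a=(1,0)$ and $b_1=b_2=1$. By symmetry, $Y_{1,2}=(y_1,\pm y_2)$ with $y_2=O(\gamma)$. The SVD therefore returns $a=(1,0)$ again. The common left factor evolves as
$$b\mapsto b-\gamma(1+b^2)(b-1)+O(\gamma^2).$$
By induction, all local iterates stay within $O(\gamma)$ of the initial factors.

Hence $\bar{\mathcal G}=\beta^2+O(\gamma)$. For any $\delta'>0$ and small $\gamma$, Assumption 4.3 holds with $\rho_A=\rho_B=1+\delta'$, and then $G_\nabla=\sqrt{1+\beta^2}+(1+\delta')^2$. Take $\delta'$ small, $\beta$ large, and finally $\gamma$ small. □

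For $0<\beta<1$, the initial model in this example is globally optimal by the Eckart–Young theorem, yet it has $\mathcal G_i=\beta^2$. So $\mathcal G_i$ is not a suitable measure for a floor-free theorem.

### C.7 Proof of Theorem 4.7

**Part (i).** In the setting of (5), let $\epsilon=1/(100C)$, $c_1=(1,0)$ and $c_2=(\epsilon,1)$. Write $a=(\cos\theta,\sin\theta)$ and $(\bar b_1,\bar b_2)=(1,\epsilon)$. We show that the box
$$|\theta|\le\epsilon/8,\qquad|b_i-\bar b_i|\le\epsilon/2\quad(i=1,2)$$
is invariant for small $\gamma$. The constants in $O(\cdot)$ may depend on $C$.

Put $\omega_i=b_i\,c_i\cdot a^\perp$. In the box,
$$\omega_1=-b_1\sin\theta,\quad|\omega_1|\le0.13\epsilon,\quad0.49\epsilon\le\omega_2\le1.51\epsilon,\quad|c_i\cdot a-\bar b_i|\le\epsilon/7 .$$
By (5), the polar angle of $Y_i$ is $\theta+\gamma\omega_i+O(\gamma^2)$. Its length is the bracket in (5), up to $O(\gamma^2)$.

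One available model keeps $Y_1$ and projects $Y_2$ onto the line through $Y_1$. Its Frobenius error is at most
$$\gamma b_2|\omega_2-\omega_1|+O(\gamma^2)\le2.5\gamma\epsilon^2+O(\gamma^2).$$
The server therefore moves each $Y_i$ by at most $\gamma\epsilon/40+O(\gamma^2)$. Reading the new angle from client 1 and writing $s_i=1+b_i^2\ge1$, we obtain
$$|\theta^+|\le(1-0.9\gamma)\frac\epsilon8+\frac{\gamma\epsilon}{39}+O(\gamma^2)\le\frac\epsilon8,$$
$$|b_i^+-\bar b_i|\le(1-\gamma s_i)\frac\epsilon2+\frac{\gamma s_i\epsilon}7+\frac{\gamma\epsilon}{40}+O(\gamma^2)\le\frac\epsilon2 .$$

So a run started in the box stays there, and its local factors have norm at most $2$. Finally, $(b_1G_1+b_2G_2)\cdot a^\perp=-(\omega_1+\omega_2)$. Throughout the box,
$$\|\Pi G\|^2=\frac{\|b_1G_1+b_2G_2\|_2^2}{2(b_1^2+b_2^2)}\ge\frac{(0.36\epsilon)^2}{2.03}\ge\frac{\epsilon^2}{16}=\frac1{(400C)^2}.$$

**Part (ii).** Let $d=r=2$ and $k=3$. Define
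$$M_1=\begin{pmatrix}3&0\\0&1\end{pmatrix},\quad M_2=\begin{pmatrix}1&0\\0&3\end{pmatrix},\quad K_1=\begin{pmatrix}1&2\\2&5\end{pmatrix},\quad K_2=\begin{pmatrix}5&2\\2&1\end{pmatrix},$$
$$f_i([E\mid x])=\tfrac12\|E-M_i\|_F^2+\tfrac12x^\top M_i^{-1}K_iM_i^{-1}x .$$
Both losses are strongly convex. Their minimizers $[M_i\mid0]$ share a row space, so they form a model and a fixed point.

Nearby models have the form $X_i=E_i[I\mid w]$. The map induced by one round does not depend on the choice of orthonormal basis $V$. It is smooth near the fixed point, because $Y^\top Y$ has eigenvalues $10,10,0$ there.

Perturb only $w$. To first order, the phase starts from $B_i=M_i$ and $A=[I\mid w]$. Only the last column of $A$ moves, and it ends at $w_i=(I-\eta K_i)^\tau w$.

Still to first order, $Y^\top Y$ has leading block $10I$, off-diagonal column $\sum_iM_i^2w_i$, and last diagonal entry $0$. The new model thus has $E_i=M_i$ and $w^+=\frac1{10}\sum_iM_i^2w_i$. So the Jacobian preserves the $w$-directions and acts on them as
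$$\frac1{10}\sum_iM_i^2(I-\eta K_i)^\tau=I-\frac\gamma{10}\begin{pmatrix}14&20\\20&14\end{pmatrix}+O(\gamma^2).$$
It has the eigenvalue $1+0.6\gamma+O(\gamma^2)>1$, so the fixed point is unstable. □

### C.8 Proof of Theorem 4.8

Fix a client and a round, with starting factors $x^0=(A^0,O)$. Since $O$ has orthonormal columns, $\rho_B\ge1$. Therefore $\gamma\le1/(2L)$, $\gamma L\rho_A^2\le1$ and $3G_\nabla+L\rho_A\le3L_F$. Let $\omega=\sigma/\sqrt\tau+L_F\Gamma\gamma$.

**Step 1: the local phase.** Lemma C.2 gives $\|x^s-x^0\|_{L^2}\le\gamma\rho\Gamma$ for $s\le\tau$. Separating the martingale noise from the drift of the gradient,
$$x^\tau=x^0-\gamma\big(\nabla F_i(x^0)+(\xi_A,\xi_B)\big),\qquad\|(\xi_A,\xi_B)\|_{L^2}\le\rho\omega .$$

**Step 2: the record.** Let $O^+$ be the polar factor of $B^\tau$. Set
$$W^+=B^\tau A^0,\qquad H^+=B^\tau(O^\top G_i+\xi_A).$$
Then $B^\tau A^\tau=W^+-\gamma H^+$ and $W^+=W^+P^t$. The error of this record is
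$$e^+=(B^\tau O^\top-O^+O^{+\top})G_i+O^+O^{+\top}\big(G_i-\nabla f_i(W^+)\big)+B^\tau\xi_A .$$
A polar factor is a nearest matrix with orthonormal columns, so $\|B^\tau-O^+\|_F\le\|B^\tau-O\|_F$. It follows that
$$\|B^\tau O^\top-O^+O^{+\top}\|_2\le\|B^\tau-O^+\|_F+\|O-O^+\|_F\le3\|B^\tau-O\|_F .$$
Also $\|W^+-X_i^t\|_F\le\rho_A\|B^\tau-O\|_F$. Hence
$$\|e^+\|_{L^2}\le(3G_\nabla+L\rho_A)\gamma\rho\Gamma+\rho_B\rho\omega\le4\rho_B\rho\omega .$$

**Step 3: the gain.** The map $B\mapsto F_i(A^0,B)$ is $L\rho_A^2$-smooth. Therefore
$$f_i(W^+)\le f_i(X_i^t)-\frac\gamma2\|\nabla_BF_i(x^0)\|_F^2+\frac\gamma2\|\xi_B\|_F^2,$$
and so
$$\mathbb E_t\Delta_i^t\ge\frac\gamma2\|\nabla_BF_i(x^0)\|_F^2-16.5\,\gamma\rho_B^2\rho^2\omega^2 .$$
Sum Lemma C.1 over $t<T$ with $p=1$. By (3), $U^0-\mathbb EU^T\le D+\gamma G_\nabla^2$. Multiplying by $3/(\gamma T)$ gives the theorem. □
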